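\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{LIMITS ON MITIGATING RADAR BIAS\\ WITHOUT BIAS STATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reduced-state filters in a linear model where every radar channel has a constant random bias and the geometry changes smoothly. Consider a nonmaneuvering target whose track is started from its first look. As the data rate grows, the error of the one-step optimal (Schmidt--Kalman) gain, in its worst direction and at the worst point of the track, tends to exactly that of a single noise-free look. If the state can be distinguished from the bias, other gains give variance $O(1/N)$ after $N$ looks. For a maneuvering target and a position--velocity filter with arbitrary time-varying gains, we bound the product of the bias error and the maneuver error from below. The bound is sharp in the limit of fast sampling and small bias error.
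\end{abstract}

\section{Introduction}

A tracker can account for radar bias without estimating it. Serakos, Gray and Youssef \cite{SGY} give two tools for this. One assigns absolute biases to two radars from their relative bias at a single look. The other is a reduced-state filter whose gain is optimized for random bias. They also suggest that designing for bias competes with designing for maneuvers, and they leave the size of that trade-off open.

In their steady-state model the geometry is fixed, so a bias cannot be told apart from a position offset. Along a real track the geometry changes, and the bias may become observable. We ask how much of this information a filter without bias states can use. Throughout, the model is linear, the geometry is prescribed and smooth, and every channel has a constant bias.

Section 2 shows that, at high data rates, the optimized gain effectively ignores the measurements for as long as its error is below that of one look. For a nonmaneuvering target that can be distinguished from the bias, and a track started from its first look, this costs a factor of at least a constant times the number of looks. Section 3 gives the trade-off for every gain sequence. Take a position--velocity filter with maneuver intensity $q$, a nondegenerate geometry, and a data rate tending to infinity. In normalized units, the worst long-run error variance is at least $1$ for the optimized gain. It is of order $\sqrt q$ for the best gains when $q$ is small, and it is zero for the filter with bias states.

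\section{A Lower Bound for the Optimized Gain}

The filter of \cite{SGY} adapts the reduced-state estimator of Mookerjee and Reifler \cite{MR}. Its gain is that of Schmidt's consider filter \cite{Sch}, which Novoselov et al.\ \cite{NHGP} apply to residual radar bias. This gain is optimal for one step at a time, and it is known to be inferior to the Kalman filter with bias states \cite{Fr,ZD}. Other ways of optimizing a reduced-order filter are studied in \cite{SA,CKB}. Scheeres \cite{Sc} describes reduced-order filters whose error grows when data are added. We know of no earlier determination of the loss of the Schmidt gain at high data rates.

Looks are taken at times $kh$. The model and the filter are
\begin{gather}
x(k)=\Phi_kx(k-1)+m(k),\qquad z(k)=H_kx(k)+\lambda+n(k),\label{model}\\
\widehat x(k)=\Phi_k\widehat x(k-1)+K_k\bigl(z(k)-H_k\Phi_k\widehat x(k-1)\bigr),\label{filter}
\end{gather}
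with deterministic gains $K_k$. The bias $\lambda$, the process noise $m(k)$ and the measurement noise $n(k)$ have mean zero and covariances $I$, $Q_k$ and $R>0$. For $k\ge1$ the noises are white, and are uncorrelated with each other, with $\lambda$ and with the initial error. The initial error has mean zero and may be correlated with $\lambda$. The Appendix puts the radar problem into this form. We use the following notation.

\begin{center}
\begin{tabular}{||l|l||}
\hline\hline
$\varepsilon_k=x(k)-\widehat x(k)$ & Error, with covariance $S_k$\\ \hline
$\varepsilon_k^-=\Phi_k\varepsilon_{k-1}+m(k)$ & Predicted error, with covariance $S_k^-$\\ \hline
$D_k=-\Ex[\varepsilon_k\lambda']$ & Bias sensitivity\\ \hline
$M_k=S_k-D_kD_k'$ & Covariance of the error not due to bias\\ \hline
$L_k=I-K_kH_k$,\ \ $F_k=L_k\Phi_k$ & Error transition matrices\\ \hline
$\Phi(k,i)=\Phi_k\cdots\Phi_{i+1}$ & State transition from look $i$ to look $k$\\ \hline
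$\|\cdot\|$,\ \ $|\cdot|$ & Operator norm; Euclidean or Frobenius norm\\ \hline\hline
\end{tabular}
\end{center}

For any gains,
\begin{equation}
D_k=F_kD_{k-1}+K_k,\qquad
M_k=L_k(\Phi_kM_{k-1}\Phi_k'+Q_k)L_k'+K_kRK_k'.\label{DM}
\end{equation}
Put $\nu_k=H_k\varepsilon_k^-+\lambda$, $G_k=\Ex[\varepsilon_k^-\nu_k']$ and $V_k=\Ex[\nu_k\nu_k']$. Then $\varepsilon_k=\varepsilon_k^--K_k(\nu_k+n(k))$. The \emph{optimized gain} of \cite[Section 3.1]{SGY} minimizes $\tr S_k$ given the earlier gains. It and the resulting covariance reduction are
\begin{equation}
K_k=G_k(V_k+R)^{-1},\qquad
\Delta_k:=S_k^--S_k=G_k(V_k+R)^{-1}G_k'.\label{gain}
\end{equation}

\subsection{Problem Statement}

We fix $R$ and a duration $t_f$, put $N=\lfloor t_f/h\rfloor$, and take $h$ small. We assume that, for a fixed $c_0$,
\begin{equation}
\|S_0\|,\ \|H_k\|\le c_0,\qquad
\|H_k-H_{k-1}\|,\ \|\Phi_k-I\|,\ \|Q_k\|\le c_0h.\tag{A}
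\end{equation}
Under (A), constants $C$ and $O(\cdot)$ depend only on $c_0,t_f,R$ and the dimensions, unless stated otherwise.

Let $Q(N,i)=\sum_{k=i+1}^N\Phi(N,k)Q_k\Phi(N,k)'$ be the process noise accumulated after look $i$. Define
\begin{gather*}
X_i=\Phi(N,i)^{-1}\bigl(S_N-Q(N,i)\bigr)\bigl(\Phi(N,i)^{-1}\bigr)',\\
\Gamma=\max_{0\le i\le N}\lambda_{\max}(H_iX_iH_i').
\end{gather*}
Without process noise, $X_i$ is the error covariance of the final track carried back to look $i$. Since the bias has covariance $I$, the number $\Gamma$ is the largest ratio of track variance to raw bias variance. Thus $\Gamma=1$ means that, at some look and in some direction, nothing has been gained over one noise-free look.

\subsection{The Optimized Filter Coasts}

Put $\gamma_k=\lambda_{\max}(H_kS_k^-H_k')$ and $\theta_j=j^{-1/2}+h^{1/3}$. The first theorem says that all the measurements taken while $\gamma_k$ stays slightly below $1$ have almost no combined effect.

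\begin{theorem}\label{coast}
Assume \textup{(A)} and use the optimized gain. There is a constant $C_1$ such that, for $1\le j\le l\le N$:

\textup{(a)} $\gamma_j\le1+C_1\theta_j$ and $\tr\Delta_j\le C_1\theta_j^2$.

\textup{(b)} If $\gamma_k\le1-C_1\theta_j$ for $j\le k\le l$, then $\sum_{k=j}^l\tr\Delta_k\le C_1\theta_j$.
\end{theorem}

\begin{proof}
Since $S_k\le S_k^-$, assumption (A) bounds $S_k$, $S_k^-$, $D_k$ and $V_k$. Also $\tr S_k=\tr S_{k-1}-\tr\Delta_k+O(h)$, so $\sum_k\tr\Delta_k\le C$. Put
\[
g_k=G_kR^{-1/2},\qquad \widetilde V_k=R^{-1/2}V_kR^{-1/2}.
\]
Then $\Delta_k=g_k(I+\widetilde V_k)^{-1}g_k'$, and hence
\begin{equation}
\tr\Delta_k\le|g_k|^2,\qquad \sum_{k=1}^N|g_k|^2\le C.\label{energy}
\end{equation}

The gain (\ref{gain}) makes $\varepsilon_k$ uncorrelated with $\nu_k+n(k)$. Since $H_k\varepsilon_k+\lambda=\nu_k-H_kK_k(\nu_k+n(k))$, we get
\[
\Ex[\varepsilon_k(H_k\varepsilon_k+\lambda)']=\Ex[\varepsilon_k\nu_k']=-\Ex[\varepsilon_kn(k)']=K_kR.
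\]
By (A), $G_{k+1}$ differs from the left side by $O(h)$. Therefore
\begin{equation}
g_{k+1}=g_k(I+\widetilde V_k)^{-1}+O(h).\label{grec}
\end{equation}
In particular $|g_{k+1}|\le|g_k|+Ch$. Let $r=\min(k,\lceil h^{-2/3}\rceil)$. By (\ref{energy}), one of the last $r$ indices $i\le k$ has $|g_i|^2\le C/r$. Hence
\begin{equation}
|g_k|\le Cr^{-1/2}+Crh\le C\theta_k.\label{gsmall}
\end{equation}

Taking the covariance of $\lambda=\nu_k-H_k\varepsilon_k^-$ gives
\begin{equation}
V_k=I-H_kS_k^-H_k'+H_kG_k+G_k'H_k'.\label{V}
\end{equation}
For $k\ge j$, the sum of the last two terms has norm at most $C_2\theta_j$, by (\ref{gsmall}). Since $V_j\ge0$, this and (\ref{energy}) prove (a).

For (b), take $C_1\ge C_2+1$. Then (\ref{V}) gives $V_k\ge\theta_jI$ for $j\le k\le l$. Iterating (\ref{grec}) from (\ref{gsmall}),
\[
|g_k|\le C\theta_j\bigl(1+\theta_j/\|R\|\bigr)^{-(k-j)}+Ch/\theta_j.
\]
The sum of the squares is at most $C\theta_j+CNh^2/\theta_j^2\le C\theta_j$, because $Nh\le t_f$ and $h\le\theta_j^3$. These constants do not depend on $C_1$, so we may enlarge $C_1$ to obtain (b).
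\end{proof}

The mechanism resembles the Zeno effect \cite{MS}. Frequent optimal updates keep the error almost uncorrelated with the next residual, and the gain from an update is quadratic in that correlation.

\subsection{The Error at the End of the Track}

We say that the track is \emph{started from its first look} if there is a vector $e$ with
\begin{equation}
|e|\le c_0,\qquad |H_0e|=1,\qquad D_0H_0e=e.\label{start}
\end{equation}
This covers the usual initialization. Suppose that $H_0=[U,\ 0]$, that position is initialized as $Kz(0)$ with $KU=I$, and that the initial velocity error is uncorrelated with $\lambda$. Then $D_0H_0e=e$ for every pure position offset $e$.

\begin{theorem}\label{end}
Assume \textup{(A)} and \textup{(\ref{start})}. The optimized gain gives
\[
\Gamma=1+O(h^{2/7}).
\]
\end{theorem}

\begin{proof}
We first show that no gains can learn much in the first few looks. Fix $k$. Let $W_i=F_k\cdots F_{i+1}K_i$ be the weight of $z(i)$ in $\widehat x(k)$, and let $e_i=\Phi(i,0)e$. Iterating $e_i=F_ie_{i-1}+K_iH_ie_i$ and (\ref{DM}) gives
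\[
e_k=F_k\cdots F_1e+\sum_{i=1}^kW_iH_ie_i,\qquad
D_k=F_k\cdots F_1D_0+\sum_{i=1}^kW_i.
\]
By (\ref{start}),
\[
e_k=D_kH_0e+\sum_{i=1}^kW_i(H_ie_i-H_0e),\qquad H_ie_i-H_0e=O(ih).
\]
Also $S_k\ge D_kD_k'+\sum_iW_iRW_i'$. The Cauchy--Schwarz inequality now gives $(u'e_k)^2\le(1+Ck^3h^2)\,u'S_ku$ for every $u$. Taking $u=H_k'H_0e$ and using $S_k^-\ge S_k$, we obtain
\begin{equation}
\gamma_k\ge1-C(kh+k^3h^2).\label{early}
\end{equation}

Let $j=\lceil h^{-4/7}\rceil$. Then $\theta:=\theta_j$ is of order $h^{2/7}$, and (\ref{early}) gives $\gamma_j>1-C_3\theta$ for some $C_3\ge C_1$. Iterating $S_k=\Phi_kS_{k-1}\Phi_k'+Q_k-\Delta_k$ shows that, for $i\ge1$,
\begin{equation}
X_i=S_i^--\sum_{k=i}^N\Phi(k,i)^{-1}\Delta_k\bigl(\Phi(k,i)^{-1}\bigr)'.\label{X}
\end{equation}
For $i\ge j$, Theorem \ref{coast}(a) therefore gives $\lambda_{\max}(H_iX_iH_i')\le1+C\theta$. For $i<j$, we have $H_iX_iH_i'=H_jX_jH_j'+O(jh)$ by (A). Hence $\Gamma\le1+C\theta$.

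For the lower bound, let $i$ be the last index in $[j,N]$ with $\gamma_i>1-C_3\theta$. Theorem \ref{coast}(a) bounds $\Delta_i$, and Theorem \ref{coast}(b) bounds the sum of all later $\Delta_k$. The sum in (\ref{X}) is thus $O(\theta)$, and $\Gamma\ge\gamma_i-C\theta\ge1-C\theta$.
\end{proof}

For a scalar state with $|H_i|$ bounded away from zero, Theorem \ref{end} determines the error completely:
\begin{equation}
S_N=\min_{0\le i\le N}\left(\frac{\Phi(N,i)^2}{|H_i|^2}+Q(N,i)\right)+O(h^{2/7}).\label{scalar}
\end{equation}
In the limit, the filter is exactly as good as keeping the best single noise-free look and discarding the others.

\subsection{Better Gains for the Same Filter}

\begin{theorem}\label{better}
Assume \textup{(A)} and $Q_k=0$. Suppose that $H_k\Phi(k,0)=Y(kh)$ for a fixed Lipschitz function $Y$, and that $Y(t)x$ is constant on $[0,t_f]$ only for $x=0$. Then there are gains, depending on $N$, for which $S_N=O(1/N)$ and $\Gamma=O(1/N)$. The constants also depend on $Y$.
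\end{theorem}

\begin{proof}
Write $Y_k=Y(kh)$, and let $\overline Y$ be the mean of $Y_1,\dots,Y_N$. Put
\begin{equation}
\mathcal I=\sum_{k=1}^N(Y_k-\overline Y)'(Y_k-\overline Y),\qquad
W_k=\mathcal I^{-1}(Y_k-\overline Y)'.\label{weights}
\end{equation}
By hypothesis, $\mathcal I/N$ has a positive definite limit. Moreover $\sum W_k=0$, $\sum W_kY_k=I$ and $\sum W_kW_k'=\mathcal I^{-1}$.

Choose $0<\kappa<h$ so that all the matrices $B_k=\kappa I+\sum_{i=1}^kW_iY_i$ are invertible. This excludes only finitely many $\kappa$. Use the gains $K_k=\Phi(k,0)B_k^{-1}W_k$. Then $\zeta_k=\Phi(k,0)^{-1}\varepsilon_k$ satisfies
\[
B_k\zeta_k=B_{k-1}\zeta_{k-1}-W_k(\lambda+n(k)).
\]
Summing gives $(1+\kappa)\zeta_N=\kappa\varepsilon_0-\sum W_kn(k)$. The bias has cancelled, and the covariance of $\zeta_N$ is at most $\kappa^2S_0+\|R\|\mathcal I^{-1}=O(1/N)$.
\end{proof}

When Theorems \ref{end} and \ref{better} both apply, a change of gains alone divides $\tr S_N$ by at least a constant times $N$.

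\subsection{Numerical Example}

Let $x$ be a constant scalar, and let $z=(1+t)x+\lambda+n$ for $0\le t\le1$. Take $R=0.01$ and $\widehat x(0)=z(0)$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
GAIN & LOOKS & FINAL VARIANCE\\ \hline\hline
Optimized & $t=0$ and $t=1$ only & $1.01-1.02^2/1.05\approx0.0191$\\
Optimized & $N\to\infty$ & tends to $0.25$, by (\ref{scalar})\\
Theorem \ref{better} & $N\to\infty$ & asymptotic to $0.12/N$\\ \hline
\end{tabular}
\end{center}

No single optimized update increases the variance. Nevertheless, inserting many looks between the two endpoints makes the result about thirteen times worse.

\section{The Trade-Off Between Bias and Maneuver}

The gains of Theorem \ref{better} cancel the bias at one prescribed time. A tracker that follows maneuvers must be accurate at all times, and this is where the trade-off suggested in \cite[Section 3]{SGY} appears. Sensitivity constraints for time-invariant filters are treated by Seron, Braslavsky and Goodwin \cite{SBG}. Iglesias \cite{Ig} and Sandberg and Bernhardsson \cite{SB} extend Bode's sensitivity integral to time-varying and periodic feedback loops. Our log-determinant step below is in the same spirit. The change of variables that precedes it is related to the measurement differencing of Bryson and Henrikson \cite{BH}.

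\subsection{Arbitrary Gains - General Case}

We remove the gain, which may be arbitrarily large, from the error dynamics. Define
\[
E_k=I-D_kH_k,\qquad E_k^-=I-\Phi_kD_{k-1}H_k.
\]

\begin{lemma}\label{factor}
If $D_k$ obeys \textup{(\ref{DM})}, then $E_k=L_kE_k^-$. If also $E_{k-1}$ and $E_k^-$ are invertible, then $F_k=E_k\Theta_kE_{k-1}^{-1}$, where
\begin{equation}
\Theta_k=\Phi_k+(E_k^-)^{-1}\Phi_kD_{k-1}(H_k\Phi_k-H_{k-1}).\label{Theta}
\end{equation}
Conversely, any sequence $D_k$ with all $E_k^-$ invertible obeys \textup{(\ref{DM})} for the gains
\begin{equation}
K_k=(D_k-\Phi_kD_{k-1})(I-H_k\Phi_kD_{k-1})^{-1}.\label{synth}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{DM}), $E_k=I-K_kH_k-L_k\Phi_kD_{k-1}H_k=L_kE_k^-$. Multiplying (\ref{Theta}) by $E_k^-$ gives $E_k^-\Theta_k=\Phi_kE_{k-1}$, and the factorization follows. For the converse, $\det(I-H_k\Phi_kD_{k-1})=\det E_k^-\ne0$, and (\ref{synth}) is the first equation of (\ref{DM}) solved for $K_k$.
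\end{proof}

It follows that a filter which rejects the bias throughout an interval must also ignore the maneuvers in that interval.

\begin{corollary}
Assume \textup{(A)}. For any gains and sufficiently small $\delta$, if $\|D_k\|\le\delta$ for $0\le k\le N$, then $M_N\ge Q(N,0)-C\delta I$.
\end{corollary}

\begin{proof}
Here $\Theta_k=\Phi_k+O(\delta h)$. The noise $m(i)$ enters $\varepsilon_N$ with coefficient $E_N\Theta_N\cdots\Theta_{i+1}(E_i^-)^{-1}=\Phi(N,i)+O(\delta)$. Sum the covariances over $i$.
\end{proof}

\subsection{Arbitrary Gains - Steady-State Case}

We now take the $\alpha$--$\beta$ model of \cite[Section 3.2]{SGY}, with position and velocity in $\mathbb R^d$ and with a changing geometry:
\begin{equation}
\Phi=\begin{bmatrix}I&hI\\0&I\end{bmatrix},\qquad
Q=\begin{bmatrix}0&0\\0&qhI\end{bmatrix},\qquad
H_k=[\,U(kh),\ 0\,],\label{ab}
\end{equation}
where $q>0$. We assume that $M_0>0$, that $\dot U$ is Lipschitz on $[0,\infty)$, and that
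\begin{equation}
\Omega(t):=[\,\dot U(t),\ U(t)\,]\quad\text{satisfies}\quad\|\Omega(t)\|\le1.\tag{B}
\end{equation}
When $U$ and $\dot U$ are bounded, (B) is a choice of length unit. Subscripts $p$ and $v$ denote position and velocity blocks. We measure the maneuver error (including measurement noise), the bias error and the total error by
\[
a=\limsup_{k\to\infty}\|(M_k)_{pp}\|,\qquad
b=\limsup_{k\to\infty}|D_k|^2,\qquad
J=\limsup_{k\to\infty}\tr S_k.
\]

\begin{theorem}\label{trade}
In the model \textup{(\ref{ab})}, \textup{(B)}, every gain sequence with $J<\infty$ satisfies
\begin{align}
ab&\ge\bigl(1-Cb^{1/4}-Ch\bigr)\,\frac{dq}{\sqrt2},\label{prod}\\
J&\ge\bigl(1-Cq^{1/8}-Ch\bigr)\,(2d)^{3/4}\sqrt q.\label{total}
\end{align}
Here $C$ depends only on $d$ and the Lipschitz constant of $\dot U$.
\end{theorem}

\begin{proof}
Let $a,b$ now be any numbers with $\|(M_k)_{pp}\|\le a$ and $|D_k|^2\le b$ for all $k\ge k_0$. Put $\eta=b^{1/4}+h$. We may assume that $\eta$ is small, since otherwise (\ref{prod}) is trivial for large $C$. For $k>k_0$, the matrices $E_{k-1}$ and $E_k^-$ have inverses $I+O(\sqrt b)$.

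\emph{Removing the gain.} Since $L_k+K_kH_k=I$, the matrix $[L_k,\ K_k]$ has full row rank. Thus (\ref{DM}) gives $M_k>0$ for all $k$. Let $\widetilde M_k$ start at $M_{k_0}$ and follow (\ref{DM}) with the term $K_kRK_k'$ omitted. The $L_k$ are invertible for $k>k_0$, so $0<\widetilde M_k\le M_k$.

Put $\Xi_k=E_k^{-1}\widetilde M_k(E_k^{-1})'$, a bounded sequence. The last block column of $E_k^-$ is that of the identity, so $(E_k^-)^{-1}$ leaves the process noise unchanged. Lemma \ref{factor} gives
\begin{equation}
\Xi_{k+1}=\Theta_{k+1}\Xi_k\Theta_{k+1}'+Q.\label{Xi}
\end{equation}
Since $H_{k+1}\Phi-H_k=h\Omega(kh)+O(h^2)$, we have
\[
\Theta_{k+1}=\Phi+hT_k,\qquad T_k=Z_k+O(\eta\sqrt b),\qquad Z_k:=D_k\Omega(kh).
\]
Define
\begin{gather*}
u_k=|(Z_k)_{vp}|,\qquad y_k=\bigl(|(Z_k)_{pp}|^2+|(Z_k)_{vv}|^2\bigr)^{1/2},\\
w_k=\tr(\Xi_k)_{vv},\qquad \mu_k=|(M_k)_{pp}|.
\end{gather*}
Then $u_k^2+y_k^2\le|D_k|^2$, $|\tr Z_k|\le\sqrt{2d}\,y_k$ and $\mu_k\le\sqrt d\,a$. As $E_k$ is block lower triangular, we also have $|(\Xi_k)_{pp}|\le(1+C\sqrt b)\mu_k$.

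Write $\av{\cdot}$ for the limit of averages over $k_0\le k<k_0+r$. We take it along a sequence $r\to\infty$ on which the averages of $u_k$, $y_k$, $w_k$ and $u_k\mu_k$ all converge.

\emph{The volume balance.} From (\ref{Xi}),
\[
\log\det\Xi_{k+1}-\log\det\Xi_k
=2\log\det\Theta_{k+1}-\log\det(I-\Xi_{k+1}^{-1}Q).
\]
Since $\det\Phi=1$,
\[
\log\det\Theta_{k+1}=h\bigl(\tr Z_k+O(\eta\sqrt b)\bigr)
\ge-h\bigl(\sqrt{2d}\,y_k+C\eta\sqrt b\bigr).
\]
The eigenvalues of $\Xi_{k+1}^{-1}Q$ lie in $[0,1)$, and $(\Xi^{-1})_{vv}\ge(\Xi_{vv})^{-1}$ for any $\Xi>0$. Hence
\[
-\log\det(I-\Xi_{k+1}^{-1}Q)\ge\tr(\Xi_{k+1}^{-1}Q)\ge qhd^2/w_{k+1}.
\]
Average over $k$, use the upper bound on $\Xi_k$, and apply Jensen's inequality to $1/w$. This gives
\begin{equation}
qd^2\le\av w\bigl(2\sqrt{2d}\,\av y+C\eta\sqrt b\bigr).\label{vol}
\end{equation}

\emph{The position--velocity balance.} Let $\xi$ have mean zero and covariance $\Xi_k$, and write $T=T_k$. By (\ref{Xi}), the quotient $\tr(\Xi_{k+1}-\Xi_k)_{pv}/h$ equals
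\[
\Ex\bigl[\,|\xi_v|^2+(T\xi)_p'\xi_v+\xi_p'(T\xi)_v+h(\xi_v+(T\xi)_p)'(T\xi)_v\bigr].
\]
We have $\|T\|\le C\sqrt b$, $\Ex|\xi_p|^2\le Ca$ and $\Ex|\xi_v|^2=w_k$. The quotient is therefore
\[
w_k+\tr\bigl(T_{vp}(\Xi_k)_{pp}\bigr)+O\bigl(\sqrt{abw_k}+\sqrt b\,w_k+ab\bigr).
\]
The trace term is at least $-u_k\mu_k-C\eta a\sqrt b$. The remainder is $O(\eta(w_k+a\sqrt b))$, because $2\sqrt{abw_k}\le b^{1/4}(w_k+a\sqrt b)$. The quotients average to zero, since $\Xi_k$ is bounded. Using $\av{u\mu}\le\sqrt d\,a\sqrt b$, we obtain
\[
\av w\le\av{u\mu}+C\eta a\sqrt b.
\]
Substituting this into (\ref{vol}) gives
\begin{equation}
qd^2\le2\sqrt{2d}\,\av y\av{u\mu}+C\eta ab.\label{key}
\end{equation}

\emph{The two bounds.} We have $\av y\av{u\mu}\le\sqrt d\,a\av y\av u\le\sqrt d\,ab/2$. Thus $qd^2\le(\sqrt2\,d+C\eta)ab$. Letting $a,b$ decrease to the two upper limits proves (\ref{prod}).

For (\ref{total}), we may assume that $J<(2d)^{3/4}\sqrt q$ and that $q$ and $h$ are small. Take $s$ slightly larger than $J$, and put $a=b=s$. For large $k$ we have $u_k^2+y_k^2+\mu_k\le\tr S_k\le s$. Hence
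\[
u_k\mu_k\le u_k(s-y_k^2-u_k^2)\le2\left(\frac{s-y_k^2}{3}\right)^{3/2}\le\frac s2\,(\sqrt s-y_k).
\]
The last step uses $(1-t)(1+t)^3\le27/16$ for $0\le t\le1$. So $\av y\av{u\mu}\le s^2/8$, and (\ref{key}) gives $s^2\ge(1-C\eta)(2d)^{3/2}q$. Since $\eta\le Cq^{1/8}+h$, letting $s\downarrow J$ proves (\ref{total}).
\end{proof}

\subsection{Gains That Attain the Bound}

Call the geometry \emph{$\rho$-nondegenerate}, for $\rho>0$, if $\Omega(t)'\Omega(t)\ge\rho^2I$ for all $t$. This requires at least $2d$ channels, which is the number that two radars supply. The Appendix gives examples with $\rho=1$.

\begin{theorem}\label{attain}
In the model \textup{(\ref{ab})}, \textup{(B)}, let the geometry be $\rho$-nondegenerate, and fix $c>0$. For small $h$ there are gains with
\begin{gather*}
b\le\frac{4dc^2}{\rho^2},\qquad a=\frac{q}{4\sqrt2\,c^2}+O(h),\\
J\le\frac{4dc^2}{\rho^2}+dq\left(\frac1{4\sqrt2\,c^2}+\frac1{4c}+\frac1{\sqrt2}\right)+O(h).
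\end{gather*}
The constants in $O(h)$ depend on $c$, $q$, $R$ and the geometry.
\end{theorem}

\begin{proof}
In this proof, each entry of a $2\times2$ matrix stands for that multiple of $I_d$. Let $\Omega^+=(\Omega'\Omega)^{-1}\Omega'$, and prescribe
\[
D_k=-c\begin{bmatrix}1&0\\ \sqrt2&1\end{bmatrix}\Omega(kh)^+.
\]
Then $|D_k|^2\le4dc^2/\rho^2$. Using $U(kh)=U((k-1)h)+h\dot U((k-1)h)+O(h^2)$, we find
\[
E_k=\begin{bmatrix}1&0\\c&1\end{bmatrix},\qquad
E_k^-=\begin{bmatrix}1+2ch&0\\c+\sqrt2\,ch&1\end{bmatrix}+O(h^2).
\]
Define the gains by (\ref{synth}). The inverse there equals $I+H_k(E_k^-)^{-1}\Phi D_{k-1}$, which is bounded. Since $\Omega^+$ is Lipschitz, $K_k=O(h)$. Lemma \ref{factor} gives
\[
L_k=\begin{bmatrix}1-2ch&0\\-\sqrt2\,ch&1\end{bmatrix}+O(h^2),\qquad
F_k=I+hA+O(h^2),
\]
where
\[
A=\begin{bmatrix}-2c&1\\-\sqrt2\,c&0\end{bmatrix}.
\]
The matrix $A$ is stable. For small $h$, all the $F_k$ therefore contract one fixed quadratic norm by a factor $1-c'h$, with $c'>0$. In particular, the difference between the actual and the prescribed bias sensitivities tends to zero.

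By (\ref{DM}), $M_k=F_kM_{k-1}F_k'+Q+O(h^2)$. The same contraction gives $\limsup_k\|M_k-\Sigma\|=O(h)$, where $A\Sigma+\Sigma A'+Q/h=0$. Solving this equation,
\[
\Sigma=q\begin{bmatrix}
1/(4\sqrt2\,c^2)&1/(2\sqrt2\,c)\\
1/(2\sqrt2\,c)&1/(4c)+1/\sqrt2
\end{bmatrix}.
\]
The three assertions follow.
\end{proof}

To leading order, this is an $\alpha$--$\beta$ filter with $\alpha=2ch$ and $\beta=\sqrt2\,ch^2$. It also feeds in the disagreement between the channels, which cancels most of the bias. For $\rho=1$ it gives $ab\le dq/\sqrt2+O(h)$, so the constant in (\ref{prod}) is sharp.

\subsection{Comparison of the Three Filters}

Let $J_{\rm opt}$ be the value of $J$ for the optimized gain, and $J_{\rm best}$ its infimum over all gains in (\ref{filter}). Let $J_{\rm aug}$ be its value for the Kalman filter with bias states.

\begin{theorem}\label{three}
In the model \textup{(\ref{ab})}, \textup{(B)}, fix $R$ and a $\rho$-nondegenerate geometry.

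\textup{(a)} For each $q>0$, $J_{\rm opt}\ge1-O(h^{1/3})$ as $h\to0$.

\textup{(b)} If first $h\to0$ and then $q\to0$,
\[
(2d)^{3/4}-o(1)\le\frac{J_{\rm best}}{\sqrt q}\le\frac{2^{3/4}d}{\rho}+o(1).
\]
In particular, $J_{\rm best}=(2^{3/4}+o(1))\sqrt q$ when $d=\rho=1$.

\textup{(c)} For each $q>0$, $J_{\rm aug}=O(h^{1/4})$ as $h\to0$.
\end{theorem}

\begin{proof}
(a) Suppose that $\tr S_k\le1-\delta$ for all $k\ge k_0$, and restart the clock at $k_0$. Then (A) holds with $t_f=3/q$, and $\gamma_k\le\tr S_k^-\le1-\delta+Ch$. Let $j=\lceil h^{-2/3}\rceil$. If $\delta$ is a large enough multiple of $h^{1/3}$, Theorem \ref{coast}(b) gives $\sum_{k=j}^N\tr\Delta_k=O(h^{1/3})$. Over these steps, $\tr(S_k)_{vv}$ then increases by
\[
dqh(N-j+1)-O(h^{1/3})>1
\]
for small $h$. This is a contradiction.

(b) The lower bound is (\ref{total}). For the upper bound, take $4c^2=\rho(q/\sqrt2)^{1/2}$ in Theorem \ref{attain}.

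(c) The augmented Kalman filter has minimum variance among linear estimators, so it suffices to exhibit one. Use the looks in the most recent window $[t_0,t_0+\tau]$, where $\tau$ is a multiple of $h$ of order $h^{1/4}$. Apply the weights (\ref{weights}) with
\[
Y(t)=[\,U(t),\ (t-t_0)U(t)\,]=Y(t_0)+(t-t_0)\Omega(t_0)+O(\tau^2).
\]
Nondegeneracy gives $\mathcal I^{-1}=O(h/\tau^3)$ and $\sum\|W_k\|=O(1/\tau)$. The sum $\sum W_kz(k)$ estimates the state at $t_0$, and the bias cancels. Measurement noise contributes variance $O(h/\tau^3)$. Maneuvers within the window displace the position by $O(\tau^{3/2})$ in root mean square, so they contribute variance $O(\tau)$. Extrapolating to the end of the window adds $O(\tau)$. The total is $O(h^{1/4})$.
\end{proof}

For example, take $d=\rho=1$, $q=\sqrt2\times10^{-4}$ and $c=0.05$. As $h\to0$, the gains of Theorem \ref{attain} give $a=b=0.01$ and $J\approx0.0208$. The optimized gain has $J\ge1$ in the same limit.

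\section{Summary and Conclusions}

We considered the linear model (\ref{model}), with every channel biased, a smooth geometry and a high data rate. The results suggest the following order of design choices.

1. The one-step optimal gain should not be relied on to exploit a changing geometry. From a one-look start it gives $\Gamma\to1$.

2. If the target does not maneuver, can be distinguished from the bias, and is needed at one prescribed time, the gains of Theorem \ref{better} give variance $O(1/N)$.

3. If a position--velocity track is needed at all times and the geometry is nondegenerate, the gains of Theorem \ref{attain} give the best possible order $\sqrt q$ for small $q$. Going below that order requires leaving the filter structure (\ref{filter}), for example by adding bias states.

The quantity $\Gamma$ concerns the worst direction, and $J$ concerns the worst times. We make no claim about other directions or about time-averaged error. The exponent $2/7$ in Theorem \ref{end} is not claimed to be sharp, and the constant in Theorem \ref{three}(b) is determined only for $d=\rho=1$.

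\section{Appendix: Transformation from Radar Coordinates}

Let $A_i(t)$ be the Jacobian from the range, azimuth and elevation of radar $i$ to a common rectangular frame, as in \cite[Section 2]{SGY}. It is evaluated on a nominal trajectory that stays away from the radars and their zeniths. Subtract all known terms. To first order, radar $i$ then reports $p+A_i(t)(b_i+n_i)$. Here $p$ is the position, and the biases $b_i$ are uncorrelated with covariances $\Lambda_i>0$. Multiplying by $\Lambda_i^{-1/2}A_i^{-1}$ and stacking gives (\ref{model}) with $H=[U,\ 0]$, where
\[
U(t)=\begin{bmatrix}\Lambda_1^{-1/2}A_1(t)^{-1}\\ \Lambda_2^{-1/2}A_2(t)^{-1}\end{bmatrix}.
\]

Take the $\Lambda_i$ diagonal, and take the bias costs of \cite[Section 2]{SGY} to be the reciprocal standard deviations. The absolute-bias rule of that section then selects the shortest $\widehat\lambda$ for which $z-\widehat\lambda$ lies in the range of $U$. The corrected position is $(U'U)^{-1}U'z$, and its error covariance for a noise-free look is $P=(U'U)^{-1}$. Without process noise,
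\[
\Gamma=\max_i\lambda_{\max}\bigl(P(ih)^{-1}(X_i)_{pp}\bigr).
\]
Theorem \ref{end} therefore compares the two methods of \cite{SGY}. In the worst direction and at the worst look, the optimized filter with arbitrarily many looks does exactly as well, in the limit, as the one-look rule.

Finally, we give two geometries with $\rho=1$. For $d=1$, take $U(t)=(\cos t,\sin t)'$. For $d=2$, let two radars circle the nominal target position in opposite senses, with equal range and cross-range bias variances. In suitable units,
\[
U(t)=\frac1{\sqrt2}\begin{bmatrix}\mathrm{Rot}(t)\\ \mathrm{Rot}(-t)\end{bmatrix},
\]
where $\mathrm{Rot}(t)$ is the plane rotation through the angle $t$. In both cases $U'U=\dot U'\dot U=I$ and $U'\dot U=0$, so $\Omega$ is orthogonal and $P=I$.

\end{document}
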